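# Polynomial-Size, Plant-Independent LMI Summaries of Deep Width-$n$ Networks Lose $\Theta(\sqrt n)$ in Worst-Case Loop Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Seiler, Dullerud, and Hu analyze feedback loops containing a deep neural network (NN) through linear matrix inequalities (LMIs) whose dimensions do not depend on depth. This paper determines how accurate such LMIs can be when the NN part is computed once and reused for every plant. Accuracy is measured by the factor of loop gain lost against the full-order semidefinite program (SDP). We consider networks of width $n$ and depth at least three, and plants satisfying a mild feedthrough condition. For any fixed polynomial size of at least $n^2+2n$, the optimal worst-case loss is $\Theta(\sqrt n)$. For general size $s\ge n^2+2n$, it is $\max\{1,\sqrt{n/\log s}\}$ up to a factor $O(\sqrt{\log n})$. The lower bound allows arbitrary real coefficients and auxiliary variables. It also holds for every sound test that retains only $s$ bits about the network. An explicit LMI of size $n^2+2n$ attains loss $4\sqrt n$, whereas fixing the layer multipliers can give infinite loss at width two. Procedures that return to the weights after seeing the plant are not covered.

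## I. Introduction

SDPs built from quadratic constraints (QCs) are a standard tool for certifying feedback loops that contain an NN [2], [3]. The full-order SDP assigns a multiplier to every neuron, so it grows with depth. Chordal decomposition [4] splits it into small blocks, but the number of blocks still grows. Wang et al. [1] instead use a Lipschitz estimator [5], [6] to fix the multipliers of all layers except the last, and then eliminate the interior layers. The remaining LMI has depth-independent dimension. They report good numerical accuracy but give no worst-case bound on the conservatism.

Their elimination step raises a broader question. Suppose a network is processed once, with unlimited effort, and replaced by an LMI that describes a set of valid incremental QCs. We call this set a *summary*. It can be combined with any plant, like the standard multiplier classes for saturations and delays [2]. How much gain margin must a depth-independent summary give up?

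The closest earlier results that we know concern sketches of set functions [7]–[9]. There, ellipsoids approximate a maximum of nonnegative linear functions within a factor $\sqrt n$, and families of nearly disjoint sets give almost matching lower bounds. We borrow both ideas, in particular the hard family of [8, Theorem 1]. Counting lower bounds for semidefinite lifts appear in [10], and tradeoffs between size and accuracy for convex bodies appear in [11].

Two new difficulties arise here. First, the hard family must be realized by a narrow network on which the full-order SDP stays accurate, although every signal crosses many uncertain slopes. Second, the relevant quantity is a spectral norm scaled on both sides. A single ellipsoid in matrix space approximates it only within a factor $n$.

The contributions are as follows. The upper bounds assume depth at least three and Assumption 1 below.

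- We construct ReLU networks of width $n$ and depth $N$ that hide $N-2$ bits. Each bit decides whether a given plant has infinite incremental gain or is certified by the full-order SDP with a large margin. For polynomial $N$, the margin is $\Omega(\sqrt n)$.
- We give a summary of size $n_1n_N+n_1+n_N$ and loss $4(n_1n_N)^{1/4}$, where $n_1$ and $n_N$ are the widths of the first and last layers.
- We prove that summaries of size $n^{O(t)}$ and loss $32\sqrt{n/t}$ exist for $1\le t\le n$. This determines the whole tradeoff up to a factor $O(\sqrt{\log n})$.

Section II formulates the problem. Section III gives the lower bounds, and Section IV gives the constructions. Section V combines them and discusses their scope. Proofs are in the appendices.

## II. Problem Formulation

### A. Notation

We write $[n]=\{1,\dots,n\}$. The vector $\mathbf 1_A$ is the indicator of a set $A$, and $\|\cdot\|$ is the Euclidean or spectral norm. For a vector $\lambda\ge0$, let $[\lambda]=\operatorname{diag}(\lambda)$ and $|x|_\lambda^2=\sum_i\lambda_ix_i^2$. Inequalities, reciprocals, square roots, and positive parts $(\cdot)_+$ of vectors are entrywise. A vector is $t$-sparse if it has at most $t$ nonzero entries. The constants $c,C,C_0,C_1$ and those in $O(\cdot)$ are absolute unless stated otherwise.

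We use the Schur test: $\|M\|^2$ is at most the largest absolute row sum of $M$ times its largest absolute column sum.

### B. System Model and Objectives

We use the model of [1]. The network $w=\Delta(v)$ is
$$h^0=v,\qquad h^l=\phi(W_lh^{l-1}+b_l)\in\mathbb R^{n_l}\quad(l\in[N]),\qquad w=h^N,$$
where $\phi$ acts entrywise and is slope-restricted in $[0,1]$. It has *width $n$* if $n_0,\dots,n_N\le n$. Throughout, $N\ge3$.

The plant $G$ is
$$\begin{aligned}
x_+&=A_Gx+B_{G1}w+B_{G2}q+B_{G3}d,\\
v&=C_{G1}x+D_{G12}q+D_{G13}d,\\
p&=C_{G2}x+D_{G21}w+D_{G22}q+D_{G23}d,\\
e&=C_{G3}x+D_{G31}w+D_{G32}q+D_{G33}d.
\end{aligned}$$
The uncertainty $q=\Delta_U(p)$ is causal, satisfies $\Delta_U(0)=0$, and gives a well-posed loop. It obeys incremental hard integral quadratic constraints (IQCs). That is, a linear filter driven by the increments of $(p,q)$ from zero state has an output $r$ for which every partial sum of $r^{\mathsf T}M(\alpha)r$ is nonnegative. Here $M(\alpha)=\operatorname{diag}(\alpha_1M_1,\alpha_2M_2,\dots)$ and $\alpha\ge0$. We regard these IQCs as part of $G$.

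**Assumption 1.** Either $D_{G21}=0$, or $D_{G12}=0$ and $D_{G22}=0$.

All three numerical examples in [1] satisfy this assumption.

The loop has *incremental gain bound* $\sqrt\gamma$ if any two trajectories with inputs in $\ell_2$ satisfy
$$\sum\|e-e'\|^2\le\gamma\sum\|d-d'\|^2+\chi(x_0,x_0')$$
on every finite horizon, for some function $\chi\ge0$ with $\chi(x,x)=0$.

Let $\zeta$ stack the plant and filter states. Put $\xi=(\zeta,q,d)$ and write $v=T\xi$. Define the quadratic forms
$$\Omega(\xi,w)=\zeta_+^{\mathsf T}P\zeta_+-\zeta^{\mathsf T}P\zeta+r^{\mathsf T}M(\alpha)r+\|e\|^2-\gamma\|d\|^2,$$
$$Q_\Lambda(v,h)=\sum_{l=1}^N2(h^l)^{\mathsf T}\Lambda_l(W_lh^{l-1}-h^l),\qquad h^0=v,\quad h=(h^1,\dots,h^N).$$
The *full-order SDP* certifies $(G,\gamma)$ *with margin $\kappa$* if there are $P\succ0$, $\alpha\ge0$, and diagonal $\Lambda_l\succeq0$ such that
$$\Omega(\xi,\kappa h^N)+Q_\Lambda(T\xi,h)<0\qquad\text{for all }(\xi,h)\ne0.\tag{1}$$
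This is the condition of [1, Theorem 1] for the amplified network $\kappa\Delta$.

**Definition 1 (Summary).** A *summary* of $\Delta$ is a set $\mathcal S$ of quadratic forms $\Pi(v,w)$ such that
$$\Pi\big(v-v',\Delta(v)-\Delta(v')\big)\ge0\qquad\text{for all }v,v'.$$
It is an *LMI summary of size $s$* if $\mathcal S=\{\Pi_\eta:\mathcal L(\eta)\succeq0\}$, where $\Pi_\eta$ and the symmetric $s\times s$ matrix $\mathcal L(\eta)$ are affine in a real vector $\eta$ of any dimension. The summary *accepts* $(G,\gamma)$ if some $P\succ0$, $\alpha\ge0$, and $\Pi\in\mathcal S$ satisfy
$$\Omega(\xi,w)+\Pi(T\xi,w)<0\qquad\text{for all }(\xi,w)\ne0.\tag{2}$$

By the dissipation argument of [1], acceptance implies incremental convergence for $d=0$ and the gain bound $\sqrt\gamma$. Allowing strict LMIs would change nothing, because the QCs remain valid under limits.

**Definition 2 (Loss).** A summary has *loss* $\kappa\ge1$ if it accepts every $(G,\gamma)$ that satisfies Assumption 1 and is certified by (1) with margin $\kappa$. Let $\kappa^*(n,s)$ be the infimum of all $\kappa\ge1$ such that every network of width $n$ has an LMI summary of size at most $s$ and loss $\kappa$.

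Our objective is to determine $\kappa^*(n,s)$.

## III. Lower Bounds for Depth-Independent Summaries

### A. A Family of ReLU Networks

Let $A_1,\dots,A_K\subseteq[m]$ have size $a$ and pairwise intersections of size at most $t$, where $t\ge1$. Define the orthogonal projections $E_k=a^{-1}\mathbf 1_{A_k}\mathbf 1_{A_k}^{\mathsf T}$ and the uncertainty-free plants
$$G_k:\qquad x_+=8E_kw+d,\qquad v=e=x\in\mathbb R^m.$$

Fix $F\subseteq[K]$. For $l\in F$, let $J_l=E_l$ and $\theta^l=(l+1)\mathbf 1_{A_l}$. For $l\notin F$, let $J_l=0$ and $\theta^l=0$. Put $\tau_l=(l+2)^2$, $y^0=v$, and $z^0=\mathbf 1$. With $\phi$ the ReLU, define for $l\in[K]$
$$\begin{aligned}
f^l&=\phi(y^{l-1}),&g^l&=\phi(y^{l-1}-\tau_l\mathbf 1),\\
y^l&=\tfrac12(f^l+g^l+\tau_l\mathbf 1),&u^l&=\tfrac12(g^l-f^l+\tau_l\mathbf 1),\\
\hat f^l&=\phi(z^{l-1}+J_lu^l-\theta^l),&\hat g^l&=\phi(z^{l-1}-J_lu^l+\tau_l\mathbf 1),\\
z^l&=\tfrac12(\hat f^l+\hat g^l+\theta^l-\tau_l\mathbf 1).
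\end{aligned}\tag{3}$$
The output is $\Delta_F(v)=\phi(z^K)$. Place $f^l,g^l$ in layer $l$, place $\hat f^l,\hat g^l$ in layer $l+1$, and place the output in layer $K+2$. This is a network of width $4m$ and depth $K+2$, with all weights in $[-1,1]$.

Stage $l$ splits a signal $u^l$ off the input channel, applies $J_l$, and merges the result into the output channel. Splitting and merging cannot create incremental energy, so the SDP does not deteriorate with depth.

**Proposition 1.** Let $k\in[K]$.

(a) If $k\in F$, then $\Delta_F$ is affine with Jacobian $E_k/4$ on the box $(\tau_k-1,\tau_k)^m$. Its loop with $G_k$ has no finite incremental gain bound.

(b) If $k\notin F$ and $0<\kappa<a/(16t)$, then (1) certifies $(G_k,\gamma_k)$ with margin $\kappa$, for some $\gamma_k$ that does not depend on $F$.

### B. Lower Bounds on the Size

A *$B$-bit test* encodes each network by a string in $\{0,1\}^B$. It then accepts or rejects $(G,\gamma)$ using only that string and $(G,\gamma)$. The test is *sound* if every accepted loop has incremental gain bound $\sqrt\gamma$. Its loss is defined as in Definition 2.

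**Theorem 1.** Let $1\le\kappa<a/(16t)$.

(i) Every sound $B$-bit test with loss $\kappa$ on all the networks $\Delta_F$ has $B\ge K$.

(ii) If every $\Delta_F$ has an LMI summary of size at most $s$ and loss $\kappa$, then $K\le C_0\max\{s,m\}^{10}$.

The encoding may use the biases, the exact input–output map, and unlimited computation.

## IV. Summaries with Near-Optimal Loss

### A. Reduction to Diagonal Multipliers

Consider the compact set of interior Jacobians
$$\mathcal J=\{W_ND_{N-1}W_{N-1}\cdots D_2W_2:\ D_l\text{ diagonal},\ 0\preceq D_l\preceq I\}\subset\mathbb R^{n_N\times n_1},$$
and the cone
$$\mathcal D=\{(\lambda,\mu)\ge0:\ J^{\mathsf T}[\mu]J\preceq[\lambda]\ \text{ for all }J\in\mathcal J\}.$$
Every increment of the network satisfies $\delta w=D_NJD_1W_1\delta v$, with $J\in\mathcal J$ and diagonal $0\preceq D_1,D_N\preceq I$. Hence each $(\lambda,\mu)\in\mathcal D$ gives a valid QC
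$$\Pi_{\lambda,\mu}(v,w)=|W_1v|_\lambda^2-|w|_\mu^2.$$

Let $\mathcal C$ be the cone of positive pairs $(\lambda,\mu)$ for which some diagonal $\Lambda_2,\dots,\Lambda_{N-1}\succ0$ satisfy
$$|W_Nh^{N-1}|_\mu^2+\sum_{l=2}^{N-1}2(h^l)^{\mathsf T}\Lambda_l(W_lh^{l-1}-h^l)<|h^1|_\lambda^2\tag{4}$$
for all nonzero $(h^1,\dots,h^{N-1})$. Substituting $h^l=D_lW_lh^{l-1}$ makes the sum nonnegative, so $\mathcal C\subseteq\mathcal D$.

**Lemma 1.** Let $\beta\ge1$. Let $\mathcal K\subseteq\mathcal D$ be a cone that contains $(\lambda,\mu/\beta^2)$ for every $(\lambda,\mu)\in\mathcal C$. Then $\{\Pi_{\lambda,\mu}:(\lambda,\mu)\in\mathcal K\}$ is a summary with loss $4\beta$.

### B. A Summary of Quadratic Size

Condition (4) is equivalent to positive definiteness of the symmetric block tridiagonal matrix with

- diagonal blocks $[\lambda],\,2\Lambda_2,\dots,2\Lambda_{N-1},\,[\mu]$, and
- subdiagonal blocks $-\Lambda_2W_2,\dots,-\Lambda_{N-1}W_{N-1},\,-[\mu]W_N$.

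Choosing the diagonal blocks from last to first, each large enough, shows that $\mathcal C$ is nonempty. The matrix is linear in $(\lambda,\Lambda_l,\mu)$. After congruence by $\operatorname{diag}([\lambda],\Lambda_2,\dots,\Lambda_{N-1},[\mu])^{-1}$, it is linear in $(1/\lambda,\Lambda_l^{-1},1/\mu)$. The following sets are therefore nonempty and convex:
$$\mathcal U_i=\{1/\lambda:(\lambda,\mu)\in\mathcal C,\ \mu_i=1\},\qquad
\mathcal V_j=\{\mu:(\lambda,\mu)\in\mathcal C,\ \lambda_j=1\}.$$

We apply a diagonal version of optimal design [12] to each of them. Given a nonempty convex set $\mathcal U\subset\mathbb R^k_{>0}$, let $I$ be the set of coordinates that are bounded on $\mathcal U$. Let $\nu^*$ maximize $\sum_{j\in I}\log\nu_j$ over the closure of the projection of $\mathcal U$ onto these coordinates. Define $\sigma(\mathcal U)_j=1/(k\nu_j^*)$ for $j\in I$, and $\sigma(\mathcal U)_j=0$ otherwise.

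**Theorem 2.** Let $\sigma^i=\sigma(\mathcal U_i)$, $\varrho^j=\sigma(\mathcal V_j)$, and $\beta=(n_1n_N)^{1/4}$. The forms $\Pi_{\lambda,\mu}$ with
$$\mu\ge0,\qquad
\beta^2\mu_i\sqrt{\sigma^i}\sqrt{\sigma^i}^{\,\mathsf T}\preceq[\lambda]\quad(i\in[n_N]),\qquad
\beta^2\,\varrho^j\!\cdot\mu\le\lambda_j\quad(j\in[n_1])\tag{5}$$
make up an LMI summary of size $n_1n_N+n_1+n_N$ and loss $4(n_1n_N)^{1/4}$.

This summary consists of $W_1$ and $2n_1n_N$ further numbers. They come from $n_1+n_N$ convex log-determinant problems, which are solved once per network. Neither the size nor the loss depends on the depth or on the interior widths.

### C. Trading Size for Loss

The next statement concerns matrices only. One subset must serve all diagonal scalings, however ill-conditioned.

**Proposition 2.** Let $n\ge2$ and $t\in[n]$. Every nonempty compact set $\mathcal J\subset\mathbb R^{n\times n}$ has a subset $\mathcal J_0$ with $n^{O(t)}$ elements such that, for all diagonal $L,R\succeq0$,
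$$\max_{J\in\mathcal J}\|LJR\|\le8\sqrt{n/t}\;\max_{J\in\mathcal J_0}\|LJR\|.$$

**Theorem 3.** Let $n\ge2$ and $t\in[n]$. Every network with $n_1,n_N\le n$ has an LMI summary of size at most $n^{C_1t}$ and loss $32\sqrt{n/t}$.

## V. Implications and Limitations

**Theorem 4 (Size versus loss).** For $n\ge2$ and $s\ge n^2+2n$,
$$c\,\max\left\{\frac{\sqrt n\,\log n}{\log s},\ \sqrt{\frac n{\log s}}\right\}\ \le\ \kappa^*(n,s)\ \le\ C\,\max\left\{1,\ \sqrt{\frac{n\log n}{\log s}}\right\}.$$
The lower bound is witnessed by ReLU networks of depth $O(s^{10})$, and it also holds for sound $s$-bit tests.

In particular, $\kappa^*(n,n^j)=\Theta(\sqrt n)$ for every fixed integer $j\ge3$, with constants depending on $j$. Thus Theorem 2 is optimal up to a constant among summaries of any fixed polynomial size. A bounded loss at all depths requires size $2^{\Omega(n)}$.

**Remark 1 (Fixed multipliers).** Consider plants that share the matrix $T$, as the $G_k$ do, and a common initial value of the input weight $Y_1$ in [1, Algorithm 1]. The first round of that algorithm then selects the same $\Lambda_1,\dots,\Lambda_{N-1}$ for all these plants. Whatever it certifies is accepted by the summary
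$$\{\Pi:\ \Pi(v,h^N)\ge Q_\Lambda(v,h)\text{ for all }(v,h),\text{ for some diagonal }\Lambda_N\succeq0\}.$$
Schur complements reduce this to an LMI of size at most $4n$. Theorem 4 shows that no plant-independent replacement of polynomial size has loss $o(\sqrt n)$.

The fixed-multiplier summary itself can have no finite loss. Take $W_l=I_2$ for all $l$, and the plant
$$x_+=(0,\,gw_1)+d,\qquad v=e=x.$$
For any $g$ and $\kappa$, condition (1) holds for large $\gamma$ with $\Lambda_l=[\lambda]$ and $P=2[\lambda]$, where $\lambda_2=2$ and $\lambda_1>1+4\kappa^2g^2$.

Now fix any $\Lambda_1=\operatorname{diag}(\ell_1,\ell_2)\succ0$, and put $\vartheta=\sqrt{\ell_2/(4\ell_1)}$ and $g=1/\vartheta$. At $x=(0,1)$, $d=0$, and $h^l=(\vartheta,\tfrac12)$ for all $l\in[N]$, we have $Q_\Lambda=0$ and $x_+=x$. Hence $\Omega=1$, and the plant is rejected for every choice of the remaining multipliers.

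**Table I.** Plant-independent descriptions of networks of width $n$.

| Description | LMI size | Worst-case loss |
|---|---|---|
| Full-order SDP [1] | $O(nN)$ | $1$ |
| Fixed $\Lambda_1,\dots,\Lambda_{N-1}$ | $O(n)$ | infinite |
| Theorem 2 | $n^2+2n$ | at most $4\sqrt n$ |
| Theorem 3 | $n^{O(t)}$ | at most $32\sqrt{n/t}$ |
| Any LMI summary | $n^{O(1)}$ | $\Omega(\sqrt n)$ |

**Remark 2 (Scope).** Later rounds of the algorithm in [1] recompute the multipliers using information from the plant. The lower bounds do not apply to those rounds. They show instead that some such return to the weights is necessary to beat order $\sqrt n$ with polynomial-size LMIs. All bounds are worst-case statements and do not conflict with the experiments in [1]. The offline problems behind Theorem 2 grow with depth, and Theorem 3 is only an existence result. A gap of up to $O(\sqrt{\log n})$ remains at superpolynomial sizes.

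## VI. Conclusion

A deep network of width $n$ can be replaced by one LMI of quadratic size that serves every plant satisfying Assumption 1. The cost is a factor $4\sqrt n$ in loop gain relative to the full-order SDP. No plant-independent LMI of fixed polynomial size improves this order in the worst case, and bounded loss requires size exponential in the width.

## Appendix A: Omitted Proofs for Section III

### A. Proof of Proposition 1

**Part (a).** For $v>0$, induction on $l$ in (3) gives
$$\begin{aligned}
u^l&=\tfrac12(\tau_l\mathbf 1-y^{l-1})_+,&y^l&=y^{l-1}+u^l>0,\\
z^l&=z^{l-1}+\tfrac12(\theta^l-z^{l-1}-J_lu^l)_+,&\mathbf 1&\le z^l\le(l+1)\mathbf 1.
\end{aligned}$$
Here the neurons $\hat g^l$ are active because $0\le J_lu^l\le\tau_l\mathbf 1/2$. Now let $v\in(\tau_k-1,\tau_k)^m$ with $k\in F$.

- For $l<k$, we have $u^l=0$ and $y^l=v$. Hence $z^{k-1}$ is constant on the box.
- At stage $k$, we have $u^k=(\tau_k\mathbf 1-v)/2\in(0,\frac12)^m$. For $i\in A_k$, the argument of the positive part is at least $(k+1)-k-\frac12>0$. For $i\notin A_k$, it is negative. Hence $z^k=\text{const}+E_kv/4$.
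- For $l>k$, induction gives $y^{l-1}<\tau_{l-1}\mathbf 1$. Every entry of $u^l$ therefore exceeds $(\tau_l-\tau_{l-1})/2>l+1$. Thus $J_lu^l\ge\theta^l$ and $z^l=z^{l-1}$.

Since $z^K>0$, we obtain $\Delta_F(v)=\text{const}+E_kv/4$ on the box.

Let $\bar x$ be the center of the box. It is an equilibrium for the constant input $\bar d=\bar x-8E_k\Delta_F(\bar x)$. Fix a horizon $H\ge1$ and start two trajectories at $\bar x$. Apply $\bar d$ to both up to time $H$, and zero afterwards. Add $2^{-H}\mathbf 1_{A_k}$ to one input at time zero.

Inside the box, the increments obey $\delta x_+=2E_k\delta x+\delta d$. Hence $\delta x_j=2^{j-1-H}\mathbf 1_{A_k}$ for $1\le j\le H$. This gives $\|\delta e_H\|=2^{H-1}\|\delta d_0\|$, and $H$ is arbitrary.

**Part (b).** Set
$$(\lambda_i,\mu_i)=\begin{cases}(4t^2/a^2,\ 1),&i\in A_k,\\(4t/a,\ t/a),&i\notin A_k.\end{cases}$$
For $l\ne k$, we have $\sum_{i\in A_l}\mu_i\le2t$ and $\sum_{i\in A_l}1/\lambda_i\le a^2/(2t)$. Since $J_k=0$, Cauchy–Schwarz gives
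$$|J_lu|_\mu^2\le|u|_\lambda^2\qquad\text{for all }l\in[K]\text{ and all }u.\tag{6}$$

In $Q_\Lambda$, assign the multipliers $\lambda/2$ to $f^l$ and $g^l$, the multipliers $\mu/2$ to $\hat f^l$ and $\hat g^l$, and $\mu$ to the output. The neuron values are now free variables and the biases are absent. Thus $y^l,u^l,z^l$ denote the linear parts of the expressions in (3), and $z^0=0$.

Put $\tilde h^l=W_lh^{l-1}$ and $\mathcal R=\sum_l(\tilde h^l-h^l)^{\mathsf T}\Lambda_l(\tilde h^l-h^l)$. The scalar identity $2h(\tilde h-h)+(\tilde h-h)^2=\tilde h^2-h^2$ shows that the contributions to $Q_\Lambda+\mathcal R$ are:

- exactly $|y^{l-1}|_\lambda^2-|y^l|_\lambda^2-|u^l|_\lambda^2$ from $f^l,g^l$;
- at most $|z^{l-1}|_\mu^2+|J_lu^l|_\mu^2-|z^l|_\mu^2$ from $\hat f^l,\hat g^l$;
- exactly $|z^K|_\mu^2-|w|_\mu^2$ from the output.

Summing and using (6), we obtain
$$Q_\Lambda(v,h)\le|v|_\lambda^2-|w|_\mu^2-\mathcal R.\tag{7}$$

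For the plant, Cauchy–Schwarz gives $|8\kappa E_kw|_\lambda^2\le(16\kappa t/a)^2|w|_\mu^2$. Choose $\epsilon>0$ with $(1+\epsilon)(16\kappa t/a)^2<1$, and put $P=(1+\epsilon)[\lambda]$. At $d=0$, the form
$$(8\kappa E_kw+d)^{\mathsf T}P(8\kappa E_kw+d)-x^{\mathsf T}Px+|x|_\lambda^2-|w|_\mu^2$$
is negative definite in $(x,w)$.

Scale $(\lambda,\mu,P)$ by a large common factor, so that this remains true after adding $\|x\|^2$. Then choose $\gamma_k$ so large that $\Omega(\xi,\kappa w)+|x|_\lambda^2-|w|_\mu^2$ is negative definite in $(x,d,w)$. These choices do not involve $F$.

By (7), the left side of (1) is nonpositive. It vanishes only if $x$, $d$, and $\mathcal R$ vanish, and these conditions force $h=0$ layer by layer. ∎

### B. Proof of Theorem 1

**Part (i).** By Proposition 1, the test accepts $(G_k,\gamma_k)$ for $\Delta_F$ if and only if $k\notin F$. The string therefore determines $F$, so $2^B\ge2^K$.

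**Part (ii).** Let $\mathcal S_F$ be the summary of $\Delta_F$. We claim that
$$k\notin F\iff\Pi(\mathbf 1_{A_k},\mathbf 1_{A_k}/4)<0\ \text{ for some }\Pi\in\mathcal S_F.\tag{8}$$
If $k\in F$, a positive multiple of $(\mathbf 1_{A_k},\mathbf 1_{A_k}/4)$ is an increment of $\Delta_F$, by Proposition 1(a). Every valid QC is nonnegative there.

If $k\notin F$, then (2) holds for $G_k$ and some $\Pi\in\mathcal S_F$. At $x=\mathbf 1_{A_k}$, $w=x/4$, and $d=0$, we have $x_+=2x$. Hence $\Omega=3x^{\mathsf T}Px+\|x\|^2>0$, and $\Pi(x,w)<0$. This proves (8).

Put $\bar s=\max\{s,m\}$ and pad $\mathcal L$ to size $\bar s$. The map $\eta\mapsto(\Pi_\eta,\mathcal L(\eta))$ takes values in a space of dimension at most $4\bar s^2$. We may therefore assume $\eta\in\mathbb R^{4\bar s^2}$. The summary is then specified by a coefficient vector $\omega\in\mathbb R^\ell$, with $\ell=O(\bar s^4)$. The right side of (8) becomes
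$$\exists\,\eta,\ Z\in\mathbb R^{\bar s\times\bar s}:\qquad\|\mathcal L(\eta)-ZZ^{\mathsf T}\|_F^2=0,\quad\Pi_\eta(\mathbf 1_{A_k},\mathbf 1_{A_k}/4)<0.$$
This formula has $b=5\bar s^2$ quantified variables and two polynomials of degree at most four in $(\omega,\eta,Z)$.

We use two published bounds.

- An existential formula with $b$ quantified variables, $\ell$ free variables, and two polynomials of degree at most four is equivalent to a Boolean combination of sign conditions on $2^{O(b\ell)}$ polynomials of degree $2^{O(b)}$ [13, Theorem 1.2].
- Any $M\ge\ell$ polynomials of degree at most $D$ in $\ell$ real variables realize at most $(8\mathrm eDM/\ell)^\ell$ sign vectors. This is a form of Warren's theorem [14, Corollary 2.1].

By (8), our $K$ formulas realize all $2^K$ truth patterns as $\omega$ varies. Taking $M=K2^{O(b\ell)}$ and $D=2^{O(b)}$ gives $K\le\ell\log_2K+O(b\ell^2)$. Therefore $K=O(b\ell^2)=O(\bar s^{10})$. ∎

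## Appendix B: Omitted Proofs for Section IV

### A. Proof of Lemma 1

Suppose (1) holds with $\kappa=4\beta$. We first show that for every $w$ there is a vector $\xi=(0,q,0)$ with $T\xi=0$ and $\Omega(\xi,w)\ge0$.

If $D_{G21}=0$, take $q=0$, so that $r=0$. Otherwise $D_{G12}=0$ and $D_{G22}=0$. Take $q$ to be the time-zero response of $\Delta_U$ to $p=D_{G21}w$. The hard IQC at horizon zero, applied against the zero signal, gives $r^{\mathsf T}M(\alpha)r\ge0$. In both cases $T\xi=0$, and all terms of $\Omega$ are nonnegative.

It follows from (1) that $Q_\Lambda(0,h)<0$ for all $h\ne0$. Vectors $h$ with a single nonzero entry show that every $\Lambda_l\succ0$. Define $[\lambda]=2\Lambda_1$ and $[\mu]=\Lambda_N/2$. With $h^N=W_Nh^{N-1}/2$, the inequality $Q_\Lambda(0,h)<0$ is exactly (4). Hence $(\lambda,\mu)\in\mathcal C$.

Next, given $(\xi,w)\ne0$, evaluate (1) at
$$h^1=\tfrac12W_1T\xi,\qquad h^2=\dots=h^{N-1}=0,\qquad h^N=w/\kappa.$$
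Since $N\ge3$, the result is
$$\Omega(\xi,w)+\tfrac14|W_1T\xi|_\lambda^2-\tfrac4{\kappa^2}|w|_\mu^2<0.$$
This is (2) for the pair $\frac14(\lambda,\mu/\beta^2)$, which lies in $\mathcal K$. ∎

### B. Proof of Theorem 2

The vector $\sigma=\sigma(\mathcal U)$ has two properties.

**(P1)** For all $\nu\in\mathcal U$, we have $\sigma\cdot\nu\le1$. Indeed, first-order optimality of $\nu^*$ gives $\sum_{j\in I}\nu_j/\nu_j^*\le|I|\le k$.

**(P2)** If $\sum_jx_j^2\nu_j\le1$ for all $\nu\in\mathcal U$, then $\sum_j|x_j|\sqrt{y_j}\le\sqrt{k\,\sigma\cdot y}$ for all $y\ge0$. Indeed, $x$ vanishes outside $I$ and $\sum_{j\in I}x_j^2\nu_j^*\le1$. The claim follows by Cauchy–Schwarz.

Let $\mathcal K$ be the cone defined by (5). For $\lambda>0$, its matrix inequalities are equivalent to
$$\beta^2\mu_i\,\sigma^i\cdot(1/\lambda)\le1\qquad(i\in[n_N]).$$
If $(\lambda,\mu)\in\mathcal C$, then $\mu_i/\lambda\in\mathcal U_i$ and $\mu/\lambda_j\in\mathcal V_j$. By (P1), $(\lambda,\mu/\beta^2)\in\mathcal K$.

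It remains to show $\mathcal K\subseteq\mathcal D$. Fix $J\in\mathcal J$. Because $\mathcal C\subseteq\mathcal D$, row $i$ of $J$ satisfies the hypothesis of (P2) for $\mathcal U_i$. Likewise, column $j$ satisfies it for $\mathcal V_j$.

Take $(\lambda,\mu)\in\mathcal K$ with $\lambda>0$, and put $M=[\mu]^{1/2}J[\lambda]^{-1/2}$. Then
$$\sum_j|M_{ij}|\le\sqrt{n_1\mu_i\,\sigma^i\cdot(1/\lambda)}\le\frac{\sqrt{n_1}}\beta,\qquad
\sum_i|M_{ij}|\le\sqrt{\frac{n_N\,\varrho^j\cdot\mu}{\lambda_j}}\le\frac{\sqrt{n_N}}\beta.$$
The Schur test gives $\|M\|\le1$, so $(\lambda,\mu)\in\mathcal D$. If $\lambda$ has zero entries, apply this to $\lambda+\epsilon\mathbf 1$ and let $\epsilon\to0$. Lemma 1 completes the proof. ∎

### C. Proof of Proposition 2

Let $\bar J_{ij}=\max_{J\in\mathcal J}|J_{ij}|$ and $\hat J_{ij}=J_{ij}/\bar J_{ij}$, with the convention $0/0=0$. Put $\epsilon=1/(2n^2)$.

**Step 1: Nets that do not depend on the scaling.** For $t$-sparse $x,y\in\mathbb R^n$, define
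$$X(x,y)_{ij}=x_iy_j\bar J_{ij},\qquad m_j(x)=\max_i|x_i|\bar J_{ij},\qquad Z(x)_{ij}=x_i\bar J_{ij}/m_j(x).$$
Let $\mathcal X$ consist of the matrices $X(x,y)$ with all entries in $[-1,1]$, and let $\mathcal Z$ consist of all matrices $Z(x)$. We claim that both sets have entrywise $\epsilon$-nets with $n^{O(t)}$ elements.

Fix the supports and signs of $x$ and $y$, in one of at most $(2n+1)^{2t}$ ways. Use the logarithms of their nonzero magnitudes as variables; there are at most $2t$ of them. For $k\in[2n^2]$, compare
$$|x_iy_j|\bar J_{ij}\ \text{ with }\ k\epsilon,\qquad\text{and}\qquad|x_i|\bar J_{ij}\ \text{ with }\ k\epsilon|x_{i'}|\bar J_{i'j}.$$
Each comparison is either constant or determined by the sign of an affine function of the variables. There are $H\le4n^5$ such functions, and they realize at most $(2H+1)^{2t}$ sign vectors.

The comparisons with $k=2n^2$ identify a maximizer in each $m_j(x)$. Hence the sign vector confines every entry of $X(x,y)\in\mathcal X$ and of $Z(x)$ to an interval of length $\epsilon$. Choosing one representative per sign vector proves the claim.

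**Step 2: The subset.** Write $U_j(Z,J)=\sum_iZ_{ij}\hat J_{ij}$. Put the following matrices in $\mathcal J_0$.

1. For each $(i,j)$, a maximizer of $|J_{ij}|$.
2. For each $X'$ in the first net, a maximizer of $|\langle X',\hat J\rangle|$, where $\langle\cdot,\cdot\rangle$ is the trace inner product.
3. For each $Z'$ in the second net, at most $n+1$ matrices chosen as follows. On the convex hull of $\{(U_j(Z',J)^2)_j:J\in\mathcal J\}$, let $\sigma$ maximize the product of the coordinates that are not identically zero. By Carathéodory's theorem, $\sigma$ is a convex combination of points coming from at most $n+1$ matrices. Include those matrices.
4. The matrices obtained by repeating item 3 with rows and columns exchanged.

Thus $|\mathcal J_0|\le n^{O(t)}$. In item 3, first-order optimality gives $\sum_{j:\sigma_j>0}U_j(Z',J)^2/\sigma_j\le n$ for all $J\in\mathcal J$, and the other coordinates vanish. By Cauchy–Schwarz, every vector $\rho\ge0$ satisfies
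$$\sum_j\rho_j|U_j(Z',J)|\le\sqrt n\Big(\sum_j\rho_j^2\sigma_j\Big)^{1/2}\le\sqrt n\max_{J'\in\mathcal J_0}\big\|(\rho_jU_j(Z',J'))_j\big\|.\tag{9}$$

**Step 3: Sparse test vectors.** If $\max_{\mathcal J_0}\|LJ'R\|=0$, item 1 shows that $LJR=0$ for all $J\in\mathcal J$. Otherwise, normalize this maximum to one. Item 1 then gives $L_{ii}R_{jj}\bar J_{ij}\le1$.

Let $M=LJR$ with $J\in\mathcal J$, and let $f,g$ be $t$-sparse with norm at most one. We claim that
$$|f^{\mathsf T}Mg|\le2,\qquad\|M^{\mathsf T}f\|_1\le2\sqrt n,\qquad\|Mg\|_1\le2\sqrt n.\tag{10}$$

For the first bound, $X=X(Lf,Rg)$ lies in $\mathcal X$, and $f^{\mathsf T}LJRg=\langle X,\hat J\rangle$ for every $J\in\mathcal J$. Replacing $X$ by its net point changes this value by at most $n^2\epsilon=\frac12$. Pass to the net point, then to the maximizer from item 2, and then back to $X$. This gives the bound $\frac12+\frac12+1$.

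For the second bound, put $\rho_j=R_{jj}m_j(Lf)\le1$. For every $J\in\mathcal J$,
$$(RJ^{\mathsf T}Lf)_j=\rho_jU_j(Z(Lf),J).$$
Replacing $Z(Lf)$ by its net point changes this vector by at most $\frac12$ in the $\ell_1$ norm, and hence also in the Euclidean norm. By (9),
$$\|M^{\mathsf T}f\|_1\le\tfrac12+\sqrt n\,(1+\tfrac12)\le2\sqrt n.$$
The third bound follows in the same way from item 4.

**Step 4: General test vectors.** We use the sorted-block decomposition familiar from compressed sensing [15]. Let $x$ be a unit vector. Write $x=x_0+x_1+\cdots$, where the pieces contain successive groups of $t$ entries in decreasing order of magnitude.

For $i\ge1$, we can write $x_i=\|x_{i-1}\|f_i$, where the $f_i$ are $t$-sparse, have disjoint supports, and satisfy $\|f_i\|_\infty\le t^{-1/2}$. In particular, $\|f_i\|\le1$ and $\|x-x_0\|_\infty\le t^{-1/2}$. Decompose a unit vector $y$ in the same way, with $y_j=\|y_{j-1}\|g_j$.

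By (10), $|x_0^{\mathsf T}My_0|\le2$. Also by (10), each of $|x_0^{\mathsf T}M(y-y_0)|$ and $|(x-x_0)^{\mathsf T}My_0|$ is at most $2\sqrt{n/t}$.

For the remaining term, consider the matrix with entries $f_i^{\mathsf T}Mg_j$. Since the $g_j$ have disjoint supports,
$$\sum_j|f_i^{\mathsf T}Mg_j|\le t^{-1/2}\|M^{\mathsf T}f_i\|_1\le2\sqrt{n/t}.$$
Its column sums obey the same bound. The coefficient vectors $(\|x_{i-1}\|)_i$ and $(\|y_{j-1}\|)_j$ have norm at most one. The Schur test therefore gives $|(x-x_0)^{\mathsf T}M(y-y_0)|\le2\sqrt{n/t}$.

Altogether, $\|M\|\le2+6\sqrt{n/t}\le8\sqrt{n/t}$. ∎

### D. Proof of Theorem 3

Apply Proposition 2 to the interior Jacobians, padded with zeros. With $\beta=8\sqrt{n/t}$, let
$$\mathcal K=\{(\lambda,\mu):\ \mu\ge0,\ \ \beta^2J^{\mathsf T}[\mu]J\preceq[\lambda]\ \text{ for all }J\in\mathcal J_0\}.$$
This is an LMI of size at most $n|\mathcal J_0|+n$.

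Taking $L=[\mu]^{1/2}$ and $R=[\lambda+\epsilon\mathbf 1]^{-1/2}$, and letting $\epsilon\to0$, shows that $\mathcal K\subseteq\mathcal D$. Since $\mathcal J_0\subseteq\mathcal J$, the cone $\mathcal K$ contains $(\lambda,\mu/\beta^2)$ for every $(\lambda,\mu)\in\mathcal C$. Lemma 1 applies. ∎

## Appendix C: Omitted Proofs for Section V

### A. Proof of Theorem 4

**Upper bound.** If $s<n^{C_1}$, Theorem 2 gives loss $4\sqrt n\le4\sqrt{C_1n\log n/\log s}$. Otherwise, apply Theorem 3 with $t=\min\{n,\lfloor\log s/(C_1\log n)\rfloor\}$.

**Lower bound.** Since losses are at least one, we may assume that $n$ exceeds an absolute constant. Take $C_0\ge1$, and put $m=\lfloor n/4\rfloor$ and $K=\lfloor C_0s^{10}\rfloor+1$. By Theorem 1, any system of $K$ sets as in Section III forces loss at least $a/(16t)$. This holds both for LMI summaries of size at most $s$ and for sound $s$-bit tests. We use two such systems. In both, $q$ denotes an integer.

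*Polynomial designs* [16]. Choose a prime $q\in[\sqrt m/2,\sqrt m]$, and let
$$t=\lceil\log K/\log q\rceil=O(\log s/\log n).$$
Suppose $t<q$. The graphs of the polynomials of degree at most $t$ over $\mathbb F_q$ form $q^{t+1}\ge K$ subsets of $\mathbb F_q^2$. Each has size $q$, and any two share at most $t$ points. The loss is therefore at least $q/(16t)$. This bound is trivial if $t\ge q$. It gives the first term in the maximum.

*Greedy codes.* Put
$$t=6\lceil(\log_2K)/6\rceil,\qquad q=\lfloor\sqrt{6m/t}\rfloor,\qquad a=qt/6.$$
Suppose $q\ge6$, so that $a\ge t$. The fraction of words in $[q]^a$ that agree with a given word in at least $t$ positions is at most
$$\binom at q^{-t}\le(\mathrm e/6)^t<2^{-t}.$$
Greedy selection yields $2^t\ge K$ words, any two of which agree in fewer than $t$ positions. Their graphs are subsets of size $a$ of $[a]\times[q]$, and $aq\le m$. The loss is therefore at least $a/(16t)=q/96$. This bound is trivial if $q<6$. Since $\max\{1,q/96\}\ge c\sqrt{n/\log s}$, it gives the second term. ∎
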